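# Long timescales from local normalization in a random symmetric network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gain unit that pools the activity of all $N$ neurons of a random symmetric network pins it at the edge of stability, with relaxation times up to $N^{2/3}$. We ask how many neurons a gain unit has to see. We divide a network with Gaussian couplings, above the critical strength, into disjoint pools of $n$ neurons, each with its own rectified gain. For large $n$ and any number of pools, we prove that with high probability *every* stable fixed point has a relaxation time at least of order $\min(n^2,N^{2/3}/\log^2N)$. Between this scale and the single-neuron scale, the linearized fluctuations have the same $\omega^{-1/2}$ spectrum as with a global gain, amplitude included. Yet for $n\ll N^{2/3}/\log^2N$ the pinning is lost, and the effective recurrent matrix overshoots the edge by at least order $1/n$. The constant in the $n^2$ law is optimal at the level of the mean number of fixed points.

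## Introduction

Networks of fast neurons can fluctuate slowly if their connectivity sits at the edge of stability. In a linear network this takes fine tuning [1]. McClain *et al.* [2] removed the tuning with one normalization unit, which senses the total activity and rescales every recurrent synapse. The gain settles where the top eigenvalue of the effective matrix equals one, and correlations decay as $t^{-1/2}$ up to a time of order $N^{2/3}$.

That unit must see the entire network, whereas cortical normalization is usually described as acting within limited pools [3]. With many pools the argument of Ref. [2] breaks down. The gains no longer commute with the connectivity, so activity does not select an eigenmode, and there may be exponentially many fixed points. Could one of them trap the network in a state with only short timescales?

Earlier work does not settle this. A first class of results obtains marginal stability from plastic synapses [4] or from gates on every neuron [5], with no pool size to vary. A second class concerns vector spin glasses, whose spins resemble our pools. Bray and Moore counted their minima in terms of cavity fields and found a gapless Hessian [6]. Later work related the band edge to the square of a stability parameter [7,8] and found rare gapped minima in multi-spin models [8]. We use these ideas, but those are nonrigorous calculations at infinite size. A third class counts minima exactly, on a fixed number of spheres [9] or in confined random potentials, where the entropy of minima vanishes cubically at the glass transition [10,11]. Here we must control all minima, for any number of pools, at a resolution that reaches almost to the eigenvalue spacing.

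We show that pools of $n$ neurons guarantee timescales of order $n^2$, until the size of the network intervenes. Pools of $N^{1/3}$ neurons therefore reach the cutoff of a global gain, up to logarithms.

## Setup

Split $N=Kn$ neurons into $K$ pools, with activities $x_k\in\mathbb R^n$ and gain variables $a_k>0$:

$$\dot x_k=-x_k+(1-a_k)_+(Mx)_k+\xi_k,\qquad \tau\dot a_k=-a_k+\sigma^2+a_k|x_k|^2. \tag{1}$$

As in Ref. [2], $M$ is drawn from the Gaussian Orthogonal Ensemble (GOE) with off-diagonal variance $c^2/2N$, the noise is white with strength $2D$, and $0<\sigma^2<1$. The rectification only removes fixed points at which a gain reverses the sign of the synapses. Apart from it, $K=1$ is the model of Ref. [2].

We fix $\tau>0$ and $c>c_{crit}=1/[\sqrt2(1-\sigma^2)]$. In terms of the global gain $a^*=1-1/(\sqrt2c)$, define

$$\beta=\frac{4a^*(a^*-\sigma^2)}{\sigma^2(1-a^*)},\qquad \theta=\frac{\beta}{1+\beta},\qquad \epsilon=\max\Big(\frac{\theta^2}{n},\frac{\log N}{N^{1/3}}\Big). \tag{2}$$

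A fixed point is *stable* if all eigenvalues of its Jacobian $J$ have negative real part. Its cutoff $t_{max}$ is the inverse of the slowest decay rate. Its power spectrum $S(\omega)$ is the Fourier transform of the neuron-averaged autocorrelation of the linearized dynamics.

Limits are taken as $n\to\infty$ with $K=K(n)\ge1$ arbitrary, so they are uniform in $K$. Constants $C$ depend only on $c,\sigma,\tau$. Constants $C_\delta$ and $\kappa>0$ may also depend on a small fixed $\delta>0$. Brackets $\langle\cdot\rangle$ average over pools.

## Results

**Theorem.** *With probability tending to one, Eq. (1) has at least one and at most $\exp[(1+o(1))N\epsilon^3/24]$ stable fixed points, and all of them satisfy the following.*

*(a) The cutoff obeys*
$$t_{max}\ \ge\ (32-o(1))\,\min\Big(\frac{n^2}{\theta^4},\frac{N^{2/3}}{\log^2N}\Big).$$

*(b) Uniformly on any prescribed window $\epsilon^2\ll\omega\ll1$,*
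$$S(\omega)=(1+o(1))\,4D/\sqrt\omega .$$

*(c) If $n\ll N^{2/3}/\log^2N$, the effective matrix $\mathrm{diag}(1-a_k)M$ has an eigenvalue at least $1+(\theta-o(1))/2n$.*

The spectrum in (b) is the Fourier transform of the law $2D\sqrt{2/\pi|t|}$ of Ref. [2]. We prove the theorem by counting the fixed points that would violate it.

### Fixed points and their linearization

At a fixed point, $a_k\ge1$ would force $x_k=0$ and then $a_k=\sigma^2$. Hence $a_k=\sigma^2/(1-q_k)<1$, where $q_k=|x_k|^2$. Put $G=\sqrt2M/c$, whose limiting spectrum is $[-2,2]$, and

$$d(q)=\frac{\sqrt2}{c}\,\frac{1-q}{1-\sigma^2-q},\qquad 0\le q<1-\sigma^2 .$$

This function increases from $d(0)<2$ to infinity, with $\kappa\le d'\le Cd^2$. It equals $2$ at $q^*=1-\sigma^2/a^*$, where $2q^*d'(q^*)=\beta$. With $d_k=d(q_k)$ and $B_k=2d'(q_k)x_kx_k^T$, define

$$L=\bigoplus_k d_kI_n,\qquad B=\bigoplus_kB_k,\qquad W=L+B.$$

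In pool $k$, the matrix $W$ has $n-1$ tangential eigenvalues $d_k$ and one radial eigenvalue $d_k+2q_kd'(q_k)$.

The effective matrix is $L^{-1}G$, and fixed points solve $Gx=Lx$. They are the critical points of the energy $\frac12\sum_k\int_0^{q_k}d(q)\,\mathrm dq-\frac12x^TGx$, whose Hessian is $H=W-G$. We call a critical point with $H\succeq0$ a *minimum*.

Now linearize, with time dependence $e^{st}$, and eliminate the gains. Let $\gamma_k=\sigma^2/\tau a_k\ge\gamma_0:=\sigma^2/\tau$. Then $H(s)\,\delta x=L\xi$, where

$$H(s)=W(s)-G,\qquad W(s)=(1+s)L+\bigoplus_k\frac{\gamma_k}{\gamma_k+s}B_k . \tag{3}$$

For $\mathrm{Re}\,s>-\gamma_0$, the eigenvalues of $J$ are the points where $H(s)$ is singular. Since $H(s)\succ0$ for large real $s$, every stable fixed point is a minimum. If also $H(-\mu)\not\succeq0$ with $0<\mu<\gamma_0$, then $t_{max}>1/\mu$.

For a converse, take a complex unit vector $u$ and $F(s)=(\gamma_0+s)u^*H(s)u$. Then

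$$\frac{\mathrm{Im}F}{\mathrm{Im}\,s}=(\gamma_0+2\,\mathrm{Re}\,s)\,u^*Lu+u^*(L-G)u+\sum_k\frac{\gamma_k(\gamma_k-\gamma_0)}{|\gamma_k+s|^2}u_k^*B_ku_k, \tag{4}$$

and for real $s$ the same expression gives $F'(s)$. Suppose $L-G\succeq-\gamma_0d(0)/4$. Then (4) is at least $\gamma_0d(0)/4$ whenever $\mathrm{Re}\,s\ge-\gamma_0/4$. This has two consequences:

* If $H(-\mu)\succ0$ with $0\le\mu\le\gamma_0/4$, all decay rates exceed $\mu$.
* $\|H(i\omega)^{-1}\|\le C/\omega$ for $0<\omega\le1$.

### Most pools have nearly the global gain

Let $\Pi$ project on the eigenvectors of $G$ with eigenvalue above $2-\delta$, and let $j$ be its rank. With high probability $\|G\|\le2+o(1)$, $j\ge\kappa N$, and $\max_i\Pi_{ii}\le(1+o(1))j/N$. The last bound holds because, given $j$, each $\Pi_{ii}$ has a beta distribution.

At a minimum, take the trace of $H$ over $\mathrm{ran}\,\Pi\cap\ker B$, which has dimension at least $j-K$. This gives

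$$(2-\delta)(j-K)\le\mathrm{Tr}\,\Pi L\le(1+o(1))\,j\,\langle d\rangle .$$

Since $K=o(j)$ and $\delta$ is arbitrary, $\langle d\rangle\ge2-o(1)$. In particular $x\neq0$. Because $d$ increases with $q$,

$$\langle d^2\rangle\le\langle d^2q\rangle/\langle q\rangle=|Gx|^2/|x|^2\le4+o(1).$$

So, for some deterministic $\delta_n\to0$, with high probability all minima lie in

$$\Omega=\{x:\langle(d-2)^2\rangle\le\delta_n\}. \tag{5}$$

On $\Omega$ we have $v:=\langle q\rangle=q^*+o(1)$ and $m:=x^TLx/2|x|^2=1+o(1)$.

### Three random matrix estimates

Let $G'$ be a GOE matrix of size $N-1$ with off-diagonal variance $1/N$. For a deterministic symmetric $U$ of this size, set

$$\Phi(w)=\frac{Nw^2}2+\log\det(U-w),\qquad \psi(w)=\frac{\Phi'(w)}N=w-\frac1N\mathrm{Tr}(U-w)^{-1}. \tag{6}$$

Call $U$ *regular* if $U\succeq3/2$ and all but $o(N)$ of its eigenvalues are $2+o(1)$. Then $\psi$ is concave for $w<3/2$, and it tends to $-(w-1)^2/(2-w)$ locally uniformly on $\mathrm{Re}\,w<3/2$. It therefore has a maximum $\Delta=o(1)$, which we call the *edge*, at a point $w_e=1+o(1)$. For $t=o(1)$,

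$$\psi(w_e+t)=\Delta-(1+o(1))t^2,\qquad \psi'(w_e+t)=-(2+o(1))t. \tag{7}$$

*First,* for regular $U$ and $1/2\le w\le w_e$,

$$\mathbb E\det(U-G')^2\le CN^3e^{2\Phi(w)}. \tag{8}$$

We use a case of the orthogonal–symplectic duality [12]. If $u_i$ are the eigenvalues of $U$ and $\zeta_0,\dots,\zeta_5$ are independent $\mathcal N(0,1/2N)$, then

$$\mathbb E\det(U-G')^2=\mathbb E\prod_i\big[(u_i+i\zeta_0)^2+\zeta_1^2+\dots+\zeta_5^2\big].$$

Indeed, Wick's rule expands both sides over covers of the indices by disjoint points, paths and cycles, with the same weights. These are $u_i^2+2/N$ for a point, $2u_iu_j(-1/N)^\ell$ for a path of $\ell$ edges from $i$ to $j$, $3/N^2$ for a two-cycle, and $(5+(-1)^\ell)/N^\ell$ for a cycle of length $\ell\ge3$.

Shift $\zeta_0\to\zeta_0+iw$, which multiplies the modulus of the Gaussian density by $e^{Nw^2}$. Each factor is then bounded by $(u_i-w)^2\exp[|\zeta|^2/(u_i-w)^2]$, where $|\zeta|^2$ includes all six components. The integral is thus at most $e^{2\Phi(w)}\psi'(w)^{-3}$. Applying this at $w-1/N$, where $\psi'\ge1/CN$, proves (8).

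*Second,* let $g(z)=N^{-1}\mathrm{Tr}(U-G'-z)^{-1}$ with $U$ regular, and let $\delta^2\epsilon^2\le\eta=o(1)$. Except with probability $\exp(-\kappa N\eta^{3/2}\log N)$,

$$\big|\mathrm{Im}\,g(\Delta+i\eta)-\sqrt{\eta/2}\big|\le\delta\sqrt\eta\qquad\text{and}\qquad\lambda_{min}(U-G')<\Delta+\eta. \tag{9}$$

We use the random characteristics of von Soosten and Warzel [13]. By (7) and Rouché's theorem, $\psi(w)=\Delta+i\eta$ at some $w=w_e+(1+o(1))e^{3\pi i/4}\sqrt\eta$. Let $G_t$ be a matrix Brownian motion with $G_1=G'$, and put

$$Q_t=(U-G_t-z_t)^{-1},\qquad g_t=N^{-1}\mathrm{Tr}\,Q_t,\qquad \dot z_t=-g_t,\qquad z_0=w.$$

Itô's formula gives $\mathrm dg_t=N^{-1}\mathrm{Tr}(Q_t^2\,\mathrm dG_t)+N^{-2}\mathrm{Tr}\,Q_t^3\,\mathrm dt$.

Write $b=\mathrm{Im}\,g_0=(1+o(1))\sqrt{\eta/2}$ and $\eta_t=\eta+(1-t)b$. Stop when $|g_t-g_0|$ reaches $A/N\eta_t$, where $A=\delta'N\eta^{3/2}/\log N$ and $\delta'$ is small and fixed. Until then $|z_t-w+tg_0|\le C\delta'\eta$, so $\mathrm{Im}\,z_t\ge\eta_t/2$, and also $\mathrm{Im}\,g_t\le2b$. For $p=3,4$ it follows that

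$$N^{-1}\mathrm{Tr}|Q_t|^p\le\mathrm{Im}\,g_t/(\mathrm{Im}\,z_t)^{p-1}\le Cb/\eta_t^{p-1}.$$

The drift accumulated by time $t$ is therefore at most $C/N\eta_t$, and the quadratic variation is at most $C/(N\eta_t)^2$. Apply the exponential martingale inequality on each of the $O(\log N)$ dyadic ranges of $\eta_t$. The probability of stopping is at most $Ce^{-A^2/C}\log N$. This is small enough, because $N\eta^{3/2}\ge\delta^3\log^3N$.

If we never stop, $z_1$ lies within $C\delta'\eta$ of $\Delta+i\eta$. Harnack's inequality for $\mathrm{Im}\,g$ then gives the first part of (9). By that part, $\mathrm{Im}\,g(\Delta+i\eta')/\eta'$ grows by a factor close to $3$ from $\eta'=\eta$ to $\eta'=\eta/9$. With no eigenvalue below $\Delta+\eta$, it could grow by at most $2$. This proves the second part.

*Third,* for any $U$, any $w<\lambda_{min}(U)$ and $t>0$,

$$\mathbb P\big[\lambda_{min}(U-G')<\psi(w)-t\big]\le e^{-Nt^2/4}. \tag{10}$$

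This is a standard use of the Sudakov–Fernique inequality. With $\zeta\sim\mathcal N(0,I/N)$, it gives

$$\mathbb E\lambda_{max}(G'-U)\le\mathbb E\max_{|u|=1}(2\zeta\cdot u-u^TUu)\le-\psi(w),$$

and Gaussian concentration gives the tail.

### Counting the minima

For $x\ne0$ the map $G\mapsto Gx$ is onto, so nonzero critical points are almost surely nondegenerate by Sard's theorem. Let $\mathcal N(\mathcal E)$ count the minima in $\Omega$ having a measurable property $\mathcal E$ of $(x,G)$. The Kac–Rice formula [14] reads

$$\mathbb E\,\mathcal N(\mathcal E)=\int_\Omega p(x)\,\mathbb E_x[\det H;\,H\succeq0,\,\mathcal E]\,\mathrm dx. \tag{11}$$

The subscript $x$ means conditioning on $Gx=Lx$, and $p(x)$ is the density of $Gx$ at $Lx$. With $\hat x=x/|x|$, the covariance of $Gx$ is $(v/n)(I+\hat x\hat x^T)$, so

$$p(x)=2^{-1/2}(n/2\pi v)^{N/2}\exp\big(-n|Lx|^2/2v+Nm^2\big).$$

Write $\perp$ for compression to $x^\perp$. Under the conditioning, $G'=G_\perp$ is still a GOE matrix. Let $\tilde W=\max(W,3/2)$ be obtained by raising all smaller eigenvalues to $3/2$. From now on $U=\tilde W_\perp$, which is regular on $\Omega$ by interlacing.

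If $H\succeq0$, then

$$\det H\le(\hat x^TB\hat x)\det H_\perp\le CN\det(U-G'),$$

because $\|B\|\le C\max_kd_k^2\le CN$ on $\Omega$. Completing the square gives, for real $w$ near $1$,

$$p(x)\,e^{Nw^2/2}\det(\tilde W-w)=2^{-1/2}e^{N(m-w)^2}\prod_kf_{w,v}(x_k), \tag{12}$$

$$f_{w,v}(x_k)=(n/2\pi v)^{n/2}\,e^{-n(d_k-w)^2q_k/2v}\det(\tilde W_k-w).$$

Define a measure on $\Omega$ by $\mathrm d\nu=\prod_kf_{m,v}(x_k)\,\mathrm dx$. Note that $\det(U-m)=\det(\tilde W-m)\,\hat x^T(\tilde W-m)^{-1}\hat x\le C\det(\tilde W-m)$. Cauchy–Schwarz, (8), and (12) at $w=m$ now give, for any choice of $w=w(x)\in[1/2,w_e]$,

$$\mathbb E\,\mathcal N(\mathcal E)\le N^C\int_\Omega e^{\Phi(w)-\Phi(m)}\,\mathbb P_x(H\succeq0,\mathcal E)^{1/2}\,\mathrm d\nu. \tag{13}$$

The key quantity is $y=m-w_e=o(1)$. Choose $w=\min(m,w_e)$. By (7) the exponent is $N[-\Delta y_++(1/3+o(1))y_+^3]$.

For $\Delta<0$, use $|\Delta|y_+\le\delta^2y_+^3+|\Delta|^{3/2}/\delta$. If $|\Delta|\le\delta^2\epsilon^2$, the last term is at most $\delta^2\epsilon^3$. Otherwise it is absorbed by a factor $\mathbb P_x(H\succeq0)^{1/4}$, by (9) with $\eta=|\Delta|$. Since $\delta$ is arbitrary,

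$$\mathbb E\,\mathcal N(\mathcal E)\le e^{o(N\epsilon^3)}\int_\Omega e^{(1/3+o(1))Ny_+^3}\,\mathbb P_x(H\succeq0,\mathcal E)^{1/4}\,\mathrm d\nu. \tag{14}$$

### Where the pool size enters

We now show that $\nu$ is almost a probability measure and that it concentrates at $y=\theta^2/2n$. Rounding $(m,v)$ to a grid of mesh $1/N$ changes its density on $\Omega$ by a bounded factor. So $\nu$ is at most $C$ times a sum of $O(N^2)$ product measures $f_{m,v}^{\otimes K}$, each with fixed $(m,v)=(1,q^*)+o(1)$.

For one pool, introduce the cavity field $h=(\max(d_k,3/2)-m)x_k$. The inverse map $x_k=\phi(h)$ is $3$-Lipschitz on $\mathbb R^n$. Where $d_k>3/2$, the function $f_{m,v}$ is exactly the density of $\phi(h)$ for $h\sim\mathcal N(0,vI_n/n)$. Under this law, $q_k$ deviates from $q^*$ by a fixed amount with probability at most $e^{-\kappa n}$.

The remaining region $d_k\le3/2$ lies in a ball of volume at most $(2\pi eq^*/n)^{n/2}$. On it, $\det(\tilde W_k-m)\le C(1/2+o(1))^n$. Its mass is therefore at most $(\sqrt e/2+o(1))^n\le e^{-\kappa n}$. Since $\log N+Ke^{-\kappa n}=o(N\epsilon^3)$, we obtain $\nu(\Omega)\le e^{o(N\epsilon^3)}$.

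Consider the single-pool observable

$$Y=n^{-1}\mathrm{Tr}(\tilde W_k-m)^{-2}-q_k/v .$$

It is a bounded Lipschitz function of $q_k$, uniformly in $n$. By interlacing and (7),

$$\langle Y\rangle=-\psi'(m)+O(1/N)=(2+o(1))y+O(1/N).$$

Let $\chi_\perp$ and $\chi_\parallel$ be the tangential and radial eigenvalues of $\nabla\phi$, so that $\phi=\chi_\perp h$. Gaussian integration by parts gives

$$\frac{\mathbb E|\phi|^2}v=\frac1n\mathbb E\,\mathrm{div}(\chi_\perp^2h)=\mathbb E\Big[\chi_\perp^2+\frac2n\chi_\perp(\chi_\parallel-\chi_\perp)\Big].$$

Where $d_k>3/2$, the first term of $Y$ equals $\chi_\perp^2+(\chi_\parallel^2-\chi_\perp^2)/n$. Since $\chi_\perp\to1$ and $\chi_\parallel\to1/(1+\beta)$ in probability,

$$\mathbb EY=\frac1n\mathbb E(\chi_\perp-\chi_\parallel)^2+O(e^{-\kappa n})=\frac{\theta^2+o(1)}n. \tag{15}$$

For $t=o(1)$, Gaussian concentration gives $\int f_{m,v}\,e^{tn(Y-\mathbb EY)}\le\exp(Cnt^2+e^{-\kappa n})$. Chernoff's bound then yields

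$$\nu\big(|y-\theta^2/2n|>r\big)\le e^{-\kappa Nr^2}\qquad(r\ge\delta\epsilon). \tag{16}$$

Call a pool *bad* if $|d_k-2|>\delta$. This event has single-pool mass at most $e^{-\kappa n}$. By Chernoff's bound again, the set where bad pools contain more than $C_\delta N\epsilon^3$ neurons has $\nu$-mass at most $e^{-N\epsilon^3}$.

Because $y=o(1)$, the Gaussian tail (16) dominates a cubic weight. Thus $\int e^{\lambda Ny_+^3}\,\mathrm d\nu\le e^{(\lambda/8+o(1))N\epsilon^3}$ for each fixed $\lambda>0$. With (14) and Markov's inequality, this proves the upper bound on the number of stable fixed points.

With Cauchy–Schwarz, it also gives an **exclusion rule**. With high probability no minimum lies in a given set of $\nu$-mass at most $e^{-N\epsilon^3}$. Likewise, no minimum has a given property $\mathcal E$ for which $\mathbb P_x(H\succeq0,\mathcal E)\le e^{-N\epsilon^3}$ on $\Omega$.

### The slowest mode

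By the exclusion rule, (16) and (9), all minima have

$$-o(\epsilon)\le y\le(1/2+o(1))\epsilon,\qquad \Delta\ge-o(\epsilon^2).$$

Can the edge be far above zero? Let $r=(1/4+\delta)\epsilon$, and consider the points with $y$ in this range and $\Delta\ge r^2$. Use (13) with $w=w_e-r$. By (7),

$$\Phi(w)-\Phi(m)\le-N\!\int_{-r}^y(r^2-t^2)\,\mathrm dt+o(N\epsilon^3)=-\frac N3(y+r)^2(2r-y)+o(N\epsilon^3). \tag{17}$$

The right side is at most $-\kappa N\epsilon^3$, so the mean number of such minima tends to zero. Every minimum therefore has $\Delta\le(1/16+o(1))\epsilon^2$.

To prove (a), take $\mu=(1/32+\delta)\epsilon^2$ and $U'=\max(W(-\mu),3/2)_\perp$. Passing from $W$ to $W(-\mu)$ multiplies the tangential eigenvalues by $1-\mu$ and the $K=o(N)$ radial ones by $1+O(\mu)$. This lowers $\psi(w)$ by $(2+o(1))\mu+O(1/N)$, uniformly for $w=1+o(1)$. The edge of $U'$ is thus below $-\delta\epsilon^2$. Since $H(-\mu)_\perp\preceq U'-G'$, Eq. (9) and the exclusion rule give $H(-\mu)\not\succeq0$ at every minimum. Hence $t_{max}>1/\mu$, which proves (a).

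To prove (c), take $s=(1-\delta)\theta/2n$ and $U'=\max((1+s)L,3/2)_\perp$. Deleting $B$ moves all but $o(K)$ of the radial eigenvalues from $2+\beta+o(1)$ to $2+o(1)$, which lowers $\psi$ by $(\theta+o(1))/n$. The factor $1+s$ raises $\psi$ by $(2+o(1))s$. Under the hypothesis of (c), both $\epsilon^2$ and $1/N$ are $o(1/n)$, so the new edge is below $-\kappa/n$. As before, $(1+s)L-G\not\succeq0$ at every minimum. Thus $L^{-1}G$ has an eigenvalue above $1+s$, which proves (c).

### Minima are stable

We claim that all minima satisfy $L-G\succeq-\delta$, for any fixed $\delta<1/8$. Fix $x\in\Omega$. There are two cases.

If $\min_kd_k\ge1-\delta$, apply (10) to $L_\perp$ with $w=1-2\delta$, where $\psi(w)\ge-4\delta^2-o(1)$. Since $(L-G)x=0$, the claim fails with conditional probability at most $e^{-\kappa N}$.

If some $d_k<1-\delta$, take a unit vector $u\perp x_k$ in pool $k$ and fix $z>2$. Let $V$ be the part of $\ker B$ supported on the other pools with $d_l\le z$. It has dimension $N-o(N)$. Except with probability $e^{-\kappa N}$, we have $\|G'_V\|<(2+z)/2$. The Schur complement then shows that $H\succeq0$ requires

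$$d_k\ge u^TG'u+\zeta^T(z-G'_V)^{-1}\zeta .$$

Here $\zeta$, the projection of $G'u$ on $V$, is $\mathcal N(0,I/N)$ and independent of $G'_V$. By the semicircle law and Gaussian concentration, the right side exceeds $(z-\sqrt{z^2-4})/2-\delta/2$ except with probability $e^{-\kappa N}$. For $z$ close to $2$ this exceeds $1-\delta$, so $\mathbb P_x(H\succeq0)\le e^{-\kappa N}$.

The exclusion rule proves the claim. By (4), every nondegenerate minimum is then stable. The energy diverges at the boundary of its domain, so it has a global minimum, and a stable fixed point exists.

### Adding noise

By (3), $S(\omega)=(2D/N)\|R\|_F^2$ with $R=H(i\omega)^{-1}L$. The matrix $T=W(i\omega)^{-1}L$ has norm at most one, and $R=T+H(i\omega)^{-1}GT$. So (4) gives $\|R\|\le C/\omega$.

Let a subscript $0$ mean that we set $d_k=2$ and $B_k=0$ in the bad pools. By the exclusion rule, this is a change of rank at most $C_\delta N\epsilon^3$. Now $\|L_0-2\|\le\delta$, $\|B_0\|\le C$ and $L_0-G\succeq-2\delta$. Hence (4) also gives $\|H_0(i\omega)^{-1}\|\le C/\omega$.

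A matrix of rank at most $C_\delta N\epsilon^3$ and norm at most $C/\omega$ has squared Frobenius norm $o(N/\sqrt\omega)$ when $\omega\gg\epsilon^2$. We may therefore replace $R$ by $R_0$. For the same reason we may compare $Z=(H_0+2i\omega)^{-1}$ with $(U-G'+2i\omega)^{-1}$, which gives

$$\|Z\|_F^2=(1+o(1))\frac{N\,\mathrm{Im}\,g(2i\omega)}{2\omega}=(1+o(1))\frac N{2\sqrt\omega}. \tag{18}$$

The last step holds at all minima and throughout the window. To see this, apply (9) and the exclusion rule on a fine geometric grid of $O(\log N)$ values of $\eta$. Then use Harnack's inequality and $|\Delta|\ll\omega$.

Finally, write $H_0(i\omega)=Z^{-1}+i\omega X$, with $X=L_0-2-\bigoplus_kB_{0,k}/(\gamma_k+i\omega)$. Since $B_0\preceq H_0+2\delta$,

$$X^*X\preceq2\delta^2+CB_0\preceq C(H_0+3\delta).$$

As $\|H_0Z\|\le1$ and $\|Z\|_F\gg\sqrt N$, it follows that

$$\|XZ\|_F^2\le C\sqrt N\,\|Z\|_F+C\delta\|Z\|_F^2\le C\delta\|Z\|_F^2 .$$

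The identity $H_0(i\omega)^{-1}=Z-i\omega H_0(i\omega)^{-1}XZ$ now gives $\|R_0-2Z\|_F\le C\sqrt\delta\,\|Z\|_F$. Since $\delta$ is arbitrary, (18) proves (b) and completes the proof of the theorem. ∎

### The constants are optimal for the mean

**Proposition.** *For $0<\alpha<1/4$, let $\mathcal N_\alpha$ count the stable fixed points with $t_{max}\le2n^2/(\alpha^2\theta^4)$. Then*

$$\liminf_{n\to\infty}\,\liminf_{K\to\infty}\frac{n^3}{\theta^6N}\log\mathbb E\,\mathcal N_\alpha\ \ge\ \frac{(1+2\alpha)^2(1-4\alpha)}{24}.$$

The limits $\alpha\to0$ and $\alpha\to1/4$ match the constants $24$ and $32$ of the theorem.

Here $K\to\infty$ first, so $\epsilon=\theta^2/n$. Fix $\alpha'\in(\alpha,1/4)$ and set $\rho=(1/4-\alpha'^2)\epsilon^2/2$. Draw the pools independently from $f_{w,v}$, restricted to $|d_k-2|\le1/4$ and normalized. For $(w,v)$ near $(1,q^*)$, the normalizing constant is $1-O(e^{-\kappa n})$.

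We first choose $(w,v)$. As $n\to\infty$, the continuous map

$$(w,v)\mapsto\big(\mathbb Eq_k-v,\ \ \mathbb E[d_kq_k]/2\mathbb Eq_k-w\big)$$

converges locally uniformly to $(q-v,\,d(q)/2-w)$, where $q$ solves $(d(q)-w)^2q=v$ near $q^*$. In the coordinates $(w,d)$ this limit is $(q[1-(d-w)^2],\,d/2-w)$, which has a nondegenerate zero at $(1,2)$. By degree theory, some $(w,v)=(1,q^*)+o(1)$ is mapped to $(0,\rho)$.

Keep only those $x$ whose pool averages obey the law of large numbers as $K\to\infty$. The Gaussian identity $\mathbb E\,h\cdot\phi=(v/n)\,\mathbb E\,\mathrm{div}\,\phi$ gives $\psi(w)=-2\rho+O(e^{-\kappa n})$. Equation (15) gives $\psi'(w)=-(1+o(1))\epsilon$. By (7),

$$w-w_e=(1/2+o(1))\epsilon,\qquad \Delta=(\alpha'^2+o(1))\epsilon^2 .$$

Let $\mu=\alpha^2\epsilon^2/2$. Given $Gx=Lx$, we have $H(-\mu)\hat x=\beta\hat x+o(1)$. The Schur complement of this direction is therefore $W(-\mu)_\perp-G'$, minus a deterministic rank-one matrix of norm $o(1)$. Its deterministic part is regular, with edge $\Delta-(2+o(1))\mu>0$. By (10), $H(-\mu)\succ0$ with conditional probability tending to one. Also $L-G\succeq-\delta$ by the first case of the stability argument. So by (4), the point $x$ is counted in $\mathcal N_\alpha$.

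The same Schur complement at $\mu=0$ has its spectrum in a compact subset of $(0,\infty)$ as $K\to\infty$. By Pastur's theorem [15], its limiting Stieltjes transform at $z=\psi(w')$, for $w'<w_e$, equals $w'-z$. Integrating from $z=-\infty$ to $0$ gives $N^{-1}[\log\det H-\Phi(w_-)]\to0$ in probability. Here $w_-=w_e-(\alpha'+o(1))\epsilon$ is the smaller zero of $\psi$.

The Kac–Rice formula on the retained set and (12) now bound $\log\mathbb E\,\mathcal N_\alpha$ below by $\Phi(w_-)-\Phi(w)-o(N\epsilon^3)$. This is the cubic in (17) with $y=\epsilon/2$ and $r=\alpha'\epsilon$. Letting $\alpha'\downarrow\alpha$ proves the proposition. ∎

## Discussion

A separate network of $n$ neurons with its own gain has a cutoff of order $n^{2/3}$ [2]. Pools of that size inside a much larger network guarantee a cutoff at least of order $n^2$, at whichever stable fixed point the network occupies. The coupling enters this bound only through $\theta<1$, and the gain time constant does not enter at all.

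The long timescales also survive the loss of pinning. By (c), clamping the gains at their steady values makes a network with small pools unstable, with a growth rate of at least about $\theta/2n$. The same operation leaves the globally normalized network marginal, so it distinguishes the two architectures. With the gains free, the feedback stiffens one direction per pool and removes the instability. It leaves a gap of at most order $1/n^2$, the square of the mismatch (15), apart from the finite-size term in (2).

Our results concern large, equal, disjoint pools with dense GOE couplings, and fluctuations at linear order. We have not shown that every trajectory reaches a fixed point. The optimality of the $n^2$ law is proved only for the mean count, and it remains open whether a typical network has a fixed point that attains it. We do not expect the factor $\log^2N$ to be optimal.
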